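# An iterated logarithm law for inference after selection by the Akaike information criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a confidence interval be widened when the model is chosen by the Akaike information criterion? We answer this to first order for normal linear regression with known variance and $K+1$ nested candidate models. The target is a fixed linear combination of the projection coefficients in the selected model, and coverage is unconditional. As $K\to\infty$, the smallest critical value that is valid for all designs and all means is asymptotic to $\{(4/3)\log\log K\}^{1/2}$, whereas protection against every selection rule requires $(2\log K)^{1/2}$. To first order, the same value protects all models whose criterion is within a bounded distance of the minimum. At confidence levels above one half, no interval of any form has a worst-case length of smaller order. For sets of models with at most $K$ parameters each, of which at most $q$ are mutually non-nested, the worst-case critical value has exact order $(\log q+\log\log K)^{1/2}$. For nested models the constant $4/3$ persists with an estimated variance, provided the largest model is correct and has $O(n^{1/2})$ parameters.

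*Key words:* Akaike information criterion; confidence interval; law of the iterated logarithm; minimax length; order selection; post-selection inference.

## 1 Introduction

Once a model has been chosen from the data, an estimate plus or minus 1.96 standard errors is no longer a justified 95% interval, and one would like to know what should replace 1.96.

We study this question for the Akaike information criterion (Akaike, 1973) in its classical task, the choice among $K+1$ nested models. Charkhi & Claeskens (2018) found the limiting distribution of the estimator given the selected model, for fixed $K$ and a fixed parameter. They showed that it depends on the list of candidates and on the unknown smallest true model, and they proposed to calibrate as if the smallest candidate were true. This leaves open how large the correction must be when nothing is known about the mean, and how it grows with the list. For normal linear regression we show that the worst-case critical value is

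$$\{(4/3)\log\log K\}^{1/2}\{1+o(1)\},\qquad K\to\infty .$$

The upper bound holds for every design and every mean, with no true model required. The lower bound is attained in an orthonormal design.

We use the model-dependent target of Berk et al. (2013), in the form for linear combinations due to Bachoc et al. (2019). Their intervals protect against all selection rules. For nested models this costs $(2\log K)^{1/2}$ in the worst design, and we know of no earlier bound of smaller order for the Akaike criterion that holds for all designs and means. Leeb et al. (2015) computed worst-case coverage after selection between two nested models. Kang (2021) gave intervals that are simultaneous over the number of series terms. Armstrong & Kolesár (2018) obtained an iterated logarithm correction that is simultaneous over kernel bandwidths. There, as in Darling & Erdős (1956), the iterated logarithm comes from strong correlation between the competing statistics. Here it comes from the selection rule, and it holds even when those statistics are nearly independent.

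Other methods adapt to the selection rule by conditioning on it (Rügamer & Greven, 2018), by combining conditional and simultaneous inference (McCloskey, 2024), or by correcting only over plausible selections (Zrnic & Fithian, 2024). Our lower bound on length applies to every uniformly valid method, whatever its form.

The representation of the criterion as a random walk is due to Shibata (1976) and Woodroofe (1982). The main new tool is a bound on the number of near-maxima of this walk that is uniform over all drifts. Near-maxima of the simple random walk arise in Odlyzko (1995), and Ota (2026) bounds the diameter of the near-maximizing set of a Gaussian process with drift.

We treat nested models first, then general sets of models, and then estimated variances. All proofs are in the Appendix.

## 2 Selection among nested models

### 2.1 Near-maxima of the criterion

Let $y\sim N_n(m,\sigma^2I_n)$, where $m\in\mathbb R^n$ is unrestricted and, until Section 4, $\sigma$ is known. The design $X$ has full column rank. A model $M$ is a set of $|M|$ columns, with least squares estimator $\hat\theta(M)$ and orthogonal projection $P_M$.

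Fix a vector $x$, with subvector $x_M$ corresponding to $M$. The estimator $\hat\psi_M=x_M^\top\hat\theta(M)$ has expectation $\psi_M$ and standard deviation $v_M$. Put $T_M=(\hat\psi_M-\psi_M)/v_M$, or $T_M=0$ if $v_M=0$. The target $\psi_M$ can be a coefficient or a fitted value. If $m=X\vartheta$ and $M$ is a correct model, then $\psi_M=x^\top\vartheta$.

Selection minimizes

$$\mathrm{IC}(M)=\|y-P_My\|^2/\sigma^2+\lambda|M|. \tag{1}$$

The Akaike criterion has $\lambda=2$ and the Bayesian criterion has $\lambda=\log n$. Let $\mathcal A_D$ be the set of candidates whose criterion exceeds the minimum by at most $D\ge0$. A statement about all of $\mathcal A_D$ covers an analyst who chooses freely among nearly best models, as is common practice (Burnham & Anderson, 2002).

Let $M_0\subset\cdots\subset M_K$ each add one column. The candidates are $M_k$ for $k$ in a non-empty set $\mathcal K\subseteq\{0,\ldots,K\}$, so shorter lists and larger steps are included. We index by $k$ in place of $M_k$ and write $\hat p$ for the selected order, which is almost surely unique.

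Let $e_i$ be a unit vector in the span of $M_i$ that is orthogonal to $M_{i-1}$, and put $Y_i=e_i^\top y/\sigma=\mu_i+Z_i$. We have $\hat\psi_M=g^\top P_My$ with $g=X(X^\top X)^{-1}x$. With $a_i=\sigma e_i^\top g$ and $a_0=v_0$, this gives

$$S_k=\mathrm{IC}(M_0)-\mathrm{IC}(M_k)=\sum_{i=1}^k(Y_i^2-\lambda),\qquad T_k=\frac1{v_k}\sum_{i=0}^ka_iZ_i,\qquad v_k^2=\sum_{i=0}^ka_i^2, \tag{2}$$

where $Z_0,\ldots,Z_K$ are independent $N(0,1)$ variables. The design and $x$ enter only through the weights $a_i$.

The walk $S_k$ has variance $V_k=\sum_{i=1}^k(4\mu_i^2+2)$. Write $S^*=\max_{k\in\mathcal K}S_k$ and $Q_j=\{k\in\mathcal K: jh^2\le V_k<(j+1)h^2\}$ for $j\ge0$. Let $N(h,u)$ be the number of sets $Q_j$ that contain some $k$ with $S_k\ge S^*-uh$.

**Lemma 1.** *There is an absolute constant $C$ such that $E\{N(h,u)\}\le Cu^2$ for all $h,u\ge1$ and all $K$, $\mathcal K$, $\lambda$ and $\mu$.*

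Thus no choice of the mean creates many serious competitors at any one scale.

### 2.2 The selected statistic

Define

$$s=(2\log\log K)^{1/2},\qquad \rho=\Big(\frac{2\lambda-2}{2\lambda-1}\Big)^{1/2}.$$

Our lower bounds use an orthonormal design, with one column in $M_0$, all orders as candidates and $x=(1,\ldots,1)^\top$. For $\sigma=1$ this means

$$\mathcal K=\{0,\ldots,K\},\qquad a_0=\cdots=a_K=1. \tag{3}$$

**Theorem 1.** *Fix $\lambda_0>1$ and $\varepsilon>0$. Let $K\to\infty$ with $\lambda_0\le\lambda\le K$ and $\log(1+D)=o(\log\log K)$.*

*(i) Uniformly over all $\mathcal K$, designs, vectors $x$ and means,*

$$P\Big\{\max_{k\in\mathcal A_D}|T_k|>(\rho+\varepsilon)s\Big\}\to0 .$$

*(ii) For design (3) there are means in the column space of $X$ such that*

$$P\Big\{\min_{k\in\mathcal A_D}T_k>(\rho-\varepsilon)s\Big\}\to1 .$$

The constant can be understood as follows. There are only about $\log K$ relevant scales, so by Lemma 1 the winner need not have a standardized fluctuation much above $s$. Distant orders compete only if the walk has almost no drift between them, that is, if $\mu_i^2$ averages about $\lambda-1$. The fluctuation $2\mu_iZ_i+Z_i^2-1$ then has a fraction $\rho^2$ of its variance in the linear term, and only that term is correlated with the estimator.

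### 2.3 Confidence intervals

Let $c_K(\alpha)$ be the smallest $c$ for which $\hat\psi_{\hat p}\pm c\,v_{\hat p}$ covers $\psi_{\hat p}$ with probability at least $1-\alpha$ in every problem of Section 2.1 with the given $K$ and $\lambda$.

**Corollary 1.** *Fix $0<\alpha<1$, and let $\varepsilon$, $K$ and $\lambda$ be as in Theorem 1. Then $c_K(\alpha)/(\rho s)\to1$. In particular, for the Akaike criterion,*

$$c_K(\alpha)\sim\{(4/3)\log\log K\}^{1/2}.$$

*Moreover, the interval $\hat\psi_k\pm(\rho+\varepsilon)s\,v_k$ has coverage at least $1-\alpha$ conditionally on $\hat p=k$, except for a set of orders whose total selection probability tends to zero uniformly.*

Protection against all selection rules requires a quantile of $\max_k|T_k|$. Its worst case is asymptotic to $(2\log K)^{1/2}$, as the union bound and the weights $a_i=K^i$ show. Using the selection rule therefore reduces the squared critical value from order $\log K$ to order $\log\log K$.

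One might hope to remove the remaining factor by a bias correction or by conditioning. This is impossible.

**Theorem 2.** *Consider design (3), with $K$ and $\lambda$ as in Theorem 1. Let $\mathcal I$ be any interval computed from $y$ such that $P_m(\psi_{\hat p}\in\mathcal I)\ge1-\alpha$ for all $m$ in the column space of $X$. Then, for $0<\beta<1$, its length $|\mathcal I|$ satisfies*

$$\liminf_{K\to\infty}\ \sup_m P_m\big(|\mathcal I|\ge\beta\rho s\,v_{\hat p}\big)\ \ge\ \frac{1-\beta}{2-\beta}-\alpha .$$

The bound is positive when $\beta<(1-2\alpha)/(1-\alpha)$. Hence, for every $\alpha<1/2$, the minimax expected length, in units of the standard error, has exact order $(\log\log K)^{1/2}$.

Calibration at the smallest model does not produce this growth.

**Corollary 2.** *For design (3) and $\lambda=2$, let $c_k^0$ be the $1-\alpha$ quantile of $|T_k|$ given $\hat p=k$ under $\mu=0$. Then $c_k^0\le3\alpha^{-1/2}$ for all $k$ and $K$. The infimum over $m$ of the probability that $\hat\psi_{\hat p}\pm c^0_{\hat p}v_{\hat p}$ covers $\psi_{\hat p}$ tends to zero as $K\to\infty$.*

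This is compatible with the pointwise limits of Charkhi & Claeskens (2018), in which $K$ and the parameter are fixed.

## 3 Selection from a general set of models

The width of a set of models $\mathcal M$ is the largest number of its members of which none contains another. A nested sequence has width one. A nested sequence combined with any subset of $r$ optional covariates has width at most $2^r$.

**Theorem 3.** *Let $\mathcal M$ have width at most $q$, and let each of its models have at most $K$ columns, where $K\ge3$ and $0\le\lambda\le K$. There is an absolute constant $C$ such that, for all designs, vectors $x$, means and $D,t\ge0$,*

$$P\Big(\max_{M\in\mathcal A_D}|T_M|>t\Big)\le Cq(1+D)^2(\log K)\exp(-t^2/C). \tag{4}$$

*For $\lambda=2$, $D=0$ and fixed $0<\alpha<1$, the smallest critical value valid in all such problems lies between two positive multiples of $(\log q+\log\log K)^{1/2}$. The multiples depend only on $\alpha$.*

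For arbitrary selection rules the corresponding order is $(\log q+\log K)^{1/2}$, because $\mathcal M$ has at most $q(K+1)$ members. Under the Akaike criterion, non-nested competitors are charged at the usual rate and nested competitors are almost free. For all-subsets selection, $\log q$ is of order $K$ and (4) gives no gain in order.

## 4 Estimated variance and other likelihoods

Because Theorem 1 covers all nearly best models, it tolerates bounded errors in the criterion. Consider nested likelihood models $M_0\subset\cdots\subset M_K$, each adding one parameter. Let $\mathrm{Dev}_k$ be twice the log-likelihood ratio of $M_K$ against $M_k$. Let $\tilde p$ minimize $\mathrm{Dev}_k+\lambda k$, and let $\tilde T$ be a standardized estimation error in the selected model. In the model (2), put $\mathrm{Dev}^0_k=\sum_{i>k}Y_i^2$.

**Proposition 1.** *Let $K$ and $\lambda$ be as in Theorem 1. Suppose that the data can be coupled with a model (2), with all orders as candidates, so that*

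$$\max\big\{|\mathrm{Dev}_k-\mathrm{Dev}_k^0|:\ \min(\mathrm{Dev}_k,\mathrm{Dev}^0_k)\le\lambda K\big\}=O_P(1),\qquad \tilde T=\{1+o_P(1)\}T_{\tilde p}+O_P(1). \tag{5}$$

*Then $P\{|\tilde T|>(\rho+\varepsilon)s\}\to0$ for every $\varepsilon>0$.*

We verify (5) for the usual form of the criterion in linear regression. Let $\mathrm{RSS}_k$ be the residual sum of squares of $M_k$.

**Corollary 3.** *In the normal linear model, let $\sigma$ be unknown, let $m$ lie in the span of $M_K$, and let $K\to\infty$ with $|M_K|=O(n^{1/2})$. Let $\tilde p$ minimize $n\log\mathrm{RSS}_k+2k$ over $0\le k\le K$, and let $\tilde T$ be the usual $t$-statistic for $\psi_{\tilde p}$ in the selected model. Fix $\varepsilon>0$. Uniformly over designs, vectors $x$ and parameters,*

$$P\big[|\tilde T|>(1+\varepsilon)\{(4/3)\log\log K\}^{1/2}\big]\to0 .$$

*With $1-\varepsilon$ in place of $1+\varepsilon$, the probability tends to one for design (3) and suitable means.*

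## 5 Discussion and extensions

In the linear model, the worst-case cost of order selection by the Akaike criterion is unbounded, but only doubly logarithmic in the number of candidates. For the Bayesian criterion with $\log n\le K$ we have $\rho\to1$, and Corollary 1 gives $(2\log\log K)^{1/2}$.

The results determine growth and do not supply a table of critical values. The first-order formula equals 1.43 at $K=100$, so lower-order terms dominate at practical sizes, and we have not evaluated the constant in (4). Conditional coverage is shown for most selected orders, not for all. The target is the true value only when the selected model is correct. For likelihoods other than the normal linear one, (5) remains an assumption. The exact constant for intervals of arbitrary form is open.

## Appendix

Throughout, $\sigma=1$, $\ell=\log\log K$ and $\bar\Phi=1-\Phi$. For $j<k$, put $\omega(j,k)=(V_k-V_j)^{1/2}\ge2^{1/2}$. The positive constants $C$ and $c$ may change between occurrences. They are absolute in the lemmas and in the proof of (4). In the proofs of Theorems 1 and 2 they may depend on the fixed parameters, and $K$ is large.

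### Preliminary bounds

The noncentral chi-squared distribution is infinitely divisible. Hence there is a centred process $W(t)$, $t\ge0$, with independent increments, such that $\{W(V_k)\}_k$ has the law of $\{S_k-E(S_k)\}_k$. To construct it, run on $[V_{i-1},V_i]$ a Lévy process whose total increment is distributed as $Y_i^2-E(Y_i^2)$, and run a Brownian motion after $V_K$.

The fourth cumulant of $Y_i^2$ is $48(1+4\mu_i^2)$. An increment of $W$ over an interval of length $t\ge1$ therefore has variance $t$ and fourth moment at most $51t^2$. By Doob's inequality, the largest absolute deviation $O$ of $W$ from its initial value on that interval satisfies

$$P(O>ut^{1/2})\le Cu^{-4}. \tag{A1}$$

Cut the interval into pieces with lengths between 1 and 2. The Berry–Esseen theorem then shows that the standardized increment is within $Ct^{-1/2}$ of $N(0,1)$ in Kolmogorov distance.

Fix $j<k$, write $\omega=\omega(j,k)$, and let $\zeta$ be $S_k-S_j$ standardized to mean zero and variance one. Let $U=\sum_{j<i\le k}b_iZ_i$ with $\sum b_i^2=1$, and put $r=2\sum b_i\mu_i/\omega$. Then

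$$\frac{t_1^2+2rt_1t_2+t_2^2}{2}\le\log E\,e^{t_1U+t_2\zeta}\le\frac{t_1^2+2rt_1t_2+t_2^2}{2(1-2t_2/\omega)}\qquad(0\le t_2<\omega/2), \tag{A2}$$

$$P(\zeta\le-u)\le e^{-u^2/2}\quad(u\ge0),\qquad \sup_u|P(\zeta\le u)-\Phi(u)|\le C/\omega. \tag{A3}$$

The exponential bounds follow from the identity, for $Z\sim N_d(0,I)$ and $\nu<1/2$,

$$\log E\exp\{w^\top Z+\nu(\|Z\|^2-d)\}=\frac{\|w\|^2}{2(1-2\nu)}+d\Big\{-\nu-\tfrac12\log(1-2\nu)\Big\}.$$

The expression in the last braces lies between $\nu^2$ and $\nu^2/(1-2\nu)$ for $\nu\ge0$, and is at most $\nu^2$ for $\nu<0$. If $\omega\ge(\log K)^5$ and $t_1,t_2=O(s)$, the two bounds in (A2) differ by $o(1)$.

### Counting near-maxima

*Proof of Lemma 1.* An interval of length $u^2h^2$ meets at most $u^2+2$ intervals of the grid with spacing $h^2$. Hence

$$N(h,u)\le3u^2N(uh,1)\qquad(u\ge1). \tag{A4}$$

Let $n^*=\sup_{h\ge h_0}E\{N(h,1)\}$, where the absolute constant $h_0\ge1$ is chosen below. This supremum is finite, being at most $K+1$. Represent the walk through $W$, and fix $h\ge h_0$.

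For $j\ge1$ with $Q_j\ne\emptyset$, let $g_j=S^*-\max_{k\in Q_j}S_k$. Let $g_j^0$ be the same gap after deleting all increments of $W$ on the two intervals

$$((j-1)h^2,jh^2],\qquad ((j+1)h^2,(j+2)h^2].$$

Let $\Delta_j^-$ and $\Delta_j^+$ be the total increments on these intervals, and let $O_j$ be the sum of their largest absolute deviations. Then $g_j^0$ is independent of $(\Delta_j^-,\Delta_j^+,O_j)$, and $|g_j-g_j^0|\le2O_j$.

We bound the distribution of $g_j^0$ in two ways. First, if $g_j^0\le Bh$, $\Delta_j^->Bh$ and $\Delta_j^+<-Bh$, then $\hat p\in Q_{j-1}\cup Q_j\cup Q_{j+1}$. When $h_0$ is large enough in terms of $B$, each of the last two conditions has probability at least $\bar\Phi(B)/2$. By independence,

$$\sum_jP(g_j^0\le Bh)\le12/\bar\Phi(B)^2. \tag{A5}$$

Second, (A1) gives $P(2O_j\le Ch)\ge1/2$. By independence and (A4), for $u\ge1$,

$$\sum_jP(g_j^0\le uh)\le2\sum_jP\{g_j\le(u+C)h\}\le Cu^2n^*. \tag{A6}$$

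Now $g_j\le h$ implies $g_j^0\le h+2O_j$. For $A\ge1$, distinguish the cases $O_j\le Ah$ and $2^iAh<O_j\le2^{i+1}Ah$, $i\ge0$. Apply (A5) with $B=1+2A$ to the first case, and (A1) and (A6) to the others. Allowing 1 for $Q_0$, we obtain

$$E\{N(h,1)\}\le1+\frac{12}{\bar\Phi(1+2A)^2}+C\sum_{i\ge0}(2^iA)^{-4}(2^iA)^2n^*\le1+\frac{12}{\bar\Phi(1+2A)^2}+\frac{C_1}{A^2}\,n^*.$$

Here $C_1$ depends on neither $A$ nor $h_0$. Choose $A$ with $C_1/A^2\le1/2$, and then choose $h_0$. Taking the supremum over $h\ge h_0$ bounds $n^*$ by an absolute constant. Finally, for all $h,u\ge1$, we have $N(h,u)\le N(h,uh_0)\le3u^2h_0^2N(uh_0h,1)$. ∎

Integer intervals $[j,k]$ with $j<k$ are called non-overlapping if any two share at most an endpoint. For $u\ge1$ and $H\ge2$, let $N^*(u,H)$ be the largest number of non-overlapping intervals $[j,k]$ that each contain some $i\in\mathcal K$ with $S_i\ge S^*-u\min\{\omega(j,k),H\}$.

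**Lemma 2.** $E\{N^*(u,H)\}\le Cu^2\log H$.

*Proof.* Assign to each interval the $h\in\{1,2,4,\ldots\}$ with $h\le\min\{\omega(j,k),H\}<2h$. Among intervals with the same $h$, at most two of the sets $[V_j,V_k]$ meet a given half-open interval of length $h^2$. Thus $N^*(u,H)\le2\sum_hN(h,2u)$, and there are at most $1+\log_2H$ values of $h$. ∎

**Lemma 3.** *Let $[i_b,i_b'']$ be non-random, non-overlapping intervals, and let $i_b<i_b'\le i_b''$ with $\omega(i_b,i_b')\le H$, where $H\ge2$. Let $E_b$ be an event determined by $Z_i$, $i_b<i\le i_b'$, with $P(E_b)\le\delta$. Then*

$$\sum_bP\big(E_b,\ \mathcal A_D\cap[i_b,i_b'']\ne\emptyset\big)\le C(1+D)^2\delta^{1/2}\log H .$$

*Proof.* Discard intervals that miss $\mathcal K$, and put $\omega_b=\omega(i_b,i_b')$. Let $g_b$ be $S^*$ minus the maximum of $S$ over $\mathcal K\cap[i_b,i_b'']$. Let $g_b^0$ be the same gap with $Y_i^2$ replaced by its mean for $i_b<i\le i_b'$. Let $O_b$ be the largest absolute centred partial sum of these $Y_i^2$.

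Then $g_b^0$ is independent of $(E_b,O_b)$, and $|g_b-g_b^0|\le2O_b$. As in (A6), for $u\ge1$,

$$\sum_bP(g_b^0\le u\omega_b)\le2E\{N^*(u+C,H)\}\le Cu^2\log H .$$

If $\mathcal A_D$ meets the interval, then $g_b^0\le D+2O_b$. Splitting $O_b/\omega_b$ into dyadic ranges and using (A1), the sum in the lemma is at most

$$C\log H\sum_{i\ge0}\min(\delta,16^{-i})(D+2^{i+1})^2\le C(1+D)^2\delta^{1/2}\log H.\qquad∎$$

### Two reductions

Suppose that $K\ge3$ and $\lambda,D\le K$. Coordinates beyond $\max\mathcal K$ are irrelevant and may be given $\mu_i=a_i=0$.

Let $k^*$ be the last index with $|\mu_{k^*}|>K^2$, if there is one. Except with probability $e^{-K^2/2}$, we have $|Y_{k^*}|>2K$. In that case every order below $k^*$ loses to the largest candidate by more than $4K^2-\lambda K>D$. We may then discard these orders, absorb the first $k^*$ coordinates into $M_0$, and pad the list with unused coordinates. After this reduction, $\omega(0,K)\le K^4$.

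Next, $|T_k|$ is at most $|Z_0|$ plus the absolute value of the statistic with $a_0$ set to zero. At the cost of adding $|Z_0|$, we may therefore assume that $a_0=0$. We then write $G_k=\sum_{i=1}^ka_iZ_i=v_kT_k$.

### The upper bound

*Proof of Theorem 1(i).* Make both reductions. It suffices to take $0<\varepsilon<1$ and to prove the result with $\rho+5\varepsilon$. Note that $D\le\log K$ and $(1+D)^2=e^{o(\ell)}$.

*Step 1: one normal variable for each cell.* Partition $\{k\in\mathcal K:v_k>0\}$ according to the integer part of $\log v_k^2/\log(1+1/\ell)$. Number the cells $I_1,I_2,\ldots$ in increasing order, and put $f_b=\min I_b$ and $l_b=\max I_b$. Call $b$ active if $I_b$ meets $\mathcal A_D$.

Let $j_b$ be the largest integer $j\ge0$ with $v_j\le v_{f_b}/\log K$. Let $U_b$ be $G_{f_b}-G_{j_b}$ divided by its standard deviation. For $k\in I_b$,

$$|T_k|\le\frac{\max_j|T_j|}{\log K}+|U_b|+\xi_b,\qquad \xi_b=\max_{i\in I_b}\frac{|G_i-G_{f_b}|}{v_{f_b}}.$$

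By the union bound, the first term is at most 1 with probability tending to one. Since $v_{l_b}^2-v_{f_b}^2\le v_{f_b}^2/\ell$, Lévy's inequality gives $P(\xi_b>4)\le2e^{-8\ell}$. Apply Lemma 3 to the non-degenerate intervals $[f_b,l_b]$, with $H=K^4$. The probability that $\xi_b>4$ for some active $b$ is at most $C(1+D)^2e^{-3\ell}$, which tends to zero.

Put

$$z=(1+\varepsilon)s,\qquad t=(1+\varepsilon)\rho z+\varepsilon s\le(\rho+4\varepsilon)s .$$

It remains to show that, with probability tending to one, no active $b$ has $|U_b|>t$.

Let $L=\lceil4\ell^2\rceil+1$. If $b'\ge b+L$, then $l_b\le j_{b'}$, because $(1+1/\ell)^{L-1}\ge(\log K)^2$. Fix a residue class of $b$ modulo $L$. We bound the probability for this class by $\exp\{-\varepsilon^2\ell/2+o(\ell)\}$, which suffices since $L=e^{o(\ell)}$.

*Step 2: short windows.* Put $H_0=(\log K)^5$ and consider the $b$ in the class with $\omega(j_b,f_b)\le H_0$. Apply Lemma 3 to the intervals $[j_b,l_b]$, with $E_b=\{|U_b|>\varepsilon s\}$ and $\delta=e^{-\varepsilon^2\ell}$. These $b$ contribute at most $C(1+D)^2\ell e^{-\varepsilon^2\ell/2}$. Let $\mathcal B$ be the rest of the class.

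*Step 3: extending the long windows.* Put $\kappa=(1+\varepsilon)(\lambda-1)$, and call $(j,k]$ rising if $\sum_{j<i\le k}\mu_i^2>\kappa(k-j)$. For a rising interval,

$$E(S_k-S_j)\ge\frac{\varepsilon}{1+\varepsilon}\sum_{j<i\le k}\mu_i^2\ge c\,\omega(j,k)^2 .$$

Let $\mathcal G$ be the event that $S_k-S_j>D$ for every rising interval with $\omega(j,k)>H_0$. By (A3), $P(\mathcal G^c)\le K^2e^{-cH_0^2}\le1/K$.

For $b\in\mathcal B$, let $w_b$ be the largest $w\in[0,j_b]$ for which $(w,f_b]$ is not rising. Call $b$ free if no such $w$ exists. Let $\hat k_b$ maximize $S$ over $I_b$, and define

$$R_b=\{S_{\hat k_b}\ge S_k-D\text{ for all }k\in\mathcal K\text{ with }k\ge f_b\}.$$

This event depends only on $Y_i$, $i>f_b$, and it occurs whenever $b$ is active. We claim that

$$\text{on }\mathcal G\cap R_b,\text{ every }b'>b\text{ in }\mathcal B\text{ is not free and satisfies }\hat k_b\le w_{b'}. \tag{A7}$$

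Indeed, $\hat k_b\le j_{b'}$. If the claim failed, $(\hat k_b,f_{b'}]$ would be rising, with $\omega(\hat k_b,f_{b'})>H_0$. On $\mathcal G$ this gives $S_{f_{b'}}>S_{\hat k_b}+D$, which contradicts $R_b$.

In particular, on $\mathcal G$ the event $R_b$ occurs for at most one free $b$. The sum of $P(R_b)$ over free $b$ is therefore at most $1+KP(\mathcal G^c)\le2$. Since $R_b$ and $U_b$ are independent, the free $b$ contribute at most $2e^{-\varepsilon^2\ell}$. From now on, sums run over the non-free $b\in\mathcal B$.

*Step 4: independent thresholds.* Put $\omega_b=\omega(w_b,f_b)>H_0$, and let $\zeta_b$ be the standardized increment $S_{f_b}-S_{w_b}$. On $R_b$, define $\gamma_b$ by

$$S_{\hat k_b}+D-\max_{k\in\mathcal K,\,k\le w_b}S_k=\omega_b(\zeta_b-\gamma_b),$$

with $\gamma_b=-\infty$ if the maximum is over the empty set. Off $R_b$, put $\gamma_b=+\infty$. The variable $\gamma_b$ depends only on coordinates outside $(w_b,f_b]$, so it is independent of $(U_b,\zeta_b)$. If $b$ is active, then $\zeta_b\ge\gamma_b$.

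Suppose that $\zeta_b\ge\gamma_b-u$ for some $u\ge0$. Then $[w_b,\hat k_b]$ contains some $k\in\mathcal K$ with $S_k\ge S^*-D-u\omega_b$: take $k=\hat p$ if $\hat p$ lies in this interval, and $k=\hat k_b$ otherwise. By (A7), on $\mathcal G$ the intervals $[w_b,\hat k_b]$ for which $R_b$ occurs are non-overlapping.

Taking $u=0$ and applying Lemma 2 with $H=2$ gives

$$\sum_bP(\zeta_b\ge\gamma_b)\le E\{N^*(1+D,2)\}+1\le C(1+D)^2. \tag{A8}$$

Also, $P(\zeta_b\ge-2)\ge3/4$ and $D\le\omega_b$. By independence, for $u\ge1$,

$$\sum_bP(\gamma_b\le u)\le\tfrac43\big[E\{N^*(u+3,K^4)\}+1\big]\le Cu^2\log K. \tag{A9}$$

*Step 5: high thresholds.* By (A2) with $t_1=0$ and $t_2=z$, we have $P(\zeta_b\ge z+i)\le Ce^{-z^2/2-iz}$ for $i\ge0$. Hence (A9) gives

$$\sum_bP(\zeta_b\ge\gamma_b>z)\le C\log K\sum_{i\ge0}(z+i+1)^2e^{-z^2/2-iz}\le C\ell e^{-2\varepsilon\ell}.$$

*Step 6: low thresholds.* Since $(w_b,f_b]$ is not rising, the correlation $r_b$ between $U_b$ and $\zeta_b$ satisfies

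$$r_b^2\le\frac{4\kappa}{4\kappa+2}\le(1+\varepsilon)^2\rho^2 .$$

Fix $\gamma\le z$ and put $\gamma_+=\max(\gamma,0)$. Markov's inequality and (A2), with $t_1=\pm\varepsilon s$ and $t_2=\gamma_+$, give

$$P(|U_b|>t,\ \zeta_b\ge\gamma)\le C\exp\big(-\varepsilon st+|r_b|\varepsilon s\gamma_++\varepsilon^2s^2/2-\gamma_+^2/2\big)\le Ce^{-\varepsilon^2\ell-\gamma_+^2/2}.$$

Since $\gamma_+\le2s$, (A3) gives

$$P(\zeta_b\ge\gamma)\ge\bar\Phi(\gamma_+)-C/H_0\ge cs^{-1}e^{-\gamma_+^2/2}.$$

Condition on $\gamma_b$, compare the last two bounds, and use (A8). This yields

$$\sum_bP(|U_b|>t,\ \zeta_b\ge\gamma_b,\ \gamma_b\le z)\le Cs(1+D)^2e^{-\varepsilon^2\ell}.$$

The contributions from Steps 2, 3, 5 and 6 are all of the required size. ∎

### The lower bounds

*Proof of Theorem 1(ii).* Fix $0<\eta<1$. Form consecutive blocks $B_j=(n_{j-1},n_j]$, $j=1,\ldots,J$, where $n_0=0$. Their sizes are $d_j=\lceil K^{1/2}\rceil\lceil\log K\rceil^{4j}$, and $J$ is as large as $n_J\le K$ permits. Then $J\sim\log K/(8\ell)$. In this proof and the next, define $z$ by $J\bar\Phi(z)=\ell$, so that $z\sim s$.

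Give the column of $M_0$ coefficient zero. Put $\mu_i=\{(1-\eta)(\lambda-1)\}^{1/2}$ for all $i\ge1$ other than $n_1,\ldots,n_J$. Choose $\mu_{n_j}>0$ so that

$$E(S_{n_j}-S_{n_{j-1}})=-z\omega_j,\qquad \omega_j=\omega(n_{j-1},n_j).$$

The intermediate value theorem gives a solution, with $\sum_{B_j}\mu_i^2\sim(\lambda-1)d_j$. Hence $\omega_j^2\sim(4\lambda-2)d_j$ and $\omega_j\ge K^{1/4}$.

Let $\zeta_j$ be the standardized increment of $S$ on $B_j$, and let $U_j=d_j^{-1/2}\sum_{B_j}Z_i$. Their correlation is

$$r_j=\frac{2\sum_{B_j}\mu_i}{d_j^{1/2}\omega_j}=r+o(1),\qquad r=(1-\eta)^{1/2}\rho,$$

uniformly in $j$. Also $S_{n_j}=\sum_{i\le j}\omega_i(\zeta_i-z)$. Let $\hat\jmath$ be the largest $j$ with $\zeta_j>z$. We use two events.

The event $\mathcal E$ is that $\hat\jmath$ exists and that $1/\log K\le|\zeta_j-z|\le3z$ for all $j$. By (A3),

$$P(\mathcal E^c)\le e^{-\ell/2}+CJ\{\phi(z)/\log K+\bar\Phi(2z)+K^{-1/5}\}\to0, \tag{A10}$$

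where $\phi$ is the standard normal density.

The event $\mathcal F$ is that $S_k-S_i\le(\log K)^2-c(k-i)$ for every interval $(i,k]$ containing no $n_j$. Such an increment has mean $-\eta(\lambda-1)(k-i)$ and variance at most $4\lambda(k-i)$. Apply (A2) with $t_1=0$ and $t_2/\omega$ a small constant. For a suitable $c$, the union bound gives $P(\mathcal F^c)\le K^{-4}$.

On $\mathcal E$, we have $|S_{n_{j-1}}|\le Cz\omega_j/(\log K)^2=o(\omega_j/\log K)$ for every $j$. Thus $S_{n_j}<0$ for $j>\hat\jmath$, and $S_{n_{\hat\jmath}}$ exceeds every other $S_{n_j}$, including $S_0$, by at least $\omega_{\hat\jmath}/(2\log K)\ge K^{1/5}$. It follows that, on $\mathcal E\cap\mathcal F$,

$$0\le k-n_{\hat\jmath}\le(\log K)^3\quad\text{for all }k\in\mathcal A_D. \tag{A11}$$

With probability tending to one, every sum of $d$ consecutive $Z_i$ has absolute value at most $d^{1/2}\log K$. Together with (A11), this gives $T_k=\{1+o(1)\}U_{\hat\jmath}+o(1)$, uniformly in $k\in\mathcal A_D$.

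The blocks are independent. Given $\hat\jmath=j$, block $j$ is therefore conditioned only on $\zeta_j>z$. By (A2) with $t_1=-\varepsilon s/2$ and $t_2=z$, and by (A3),

$$P(U_j<r_jz-\varepsilon s/2\mid\zeta_j>z)\le\frac{Ce^{-\varepsilon^2s^2/8-z^2/2}}{cz^{-1}e^{-z^2/2}}\to0 .$$

Choosing $\eta$ small completes the proof. ∎

*Proof of Theorem 2.* We perturb the preceding mean $\mu$ by a sparse mixture prior, a device familiar from signal detection (Ingster, 1997). Write $P_0$ and $E_0$ for probability and expectation under $\mu$, and keep $\zeta_j$ standardized under $P_0$.

Fix $\beta'\in(\beta,1)$, and take $\eta$ so small that $\beta'(1-\eta)^{1/2}>\beta$. Put $\delta=\beta'z$ and $\nu_j=\delta/\omega_j$. Draw independent indicators $\iota_j$ with probabilities $\pi_j$ defined by

$$\pi_j/(1-\pi_j)=e^{-\delta z}E_0(e^{\delta\zeta_j}).$$

By (A2), $\pi_j\sim e^{\delta^2/2-\delta z}\to0$. Equivalently, $\pi_j\phi(z-\delta)\sim\phi(z)$. Define a random mean $\tilde\mu$ by drawing, independently for $i\in B_j$ when $\iota_j=1$,

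$$\tilde\mu_i\sim N\Big(\frac{\mu_i}{1-2\nu_j},\ \frac{2\nu_j}{1-2\nu_j}\Big),$$

and by putting $\tilde\mu_i=\mu_i$ elsewhere. Let $P_1$ be the joint law of the indicators, the mean and the data.

Given $\iota_j=1$, the observations in $B_j$ are independent $N\{\mu_i/(1-2\nu_j),1/(1-2\nu_j)\}$ variables. Their likelihood ratio relative to $P_0$ is exactly $\Lambda_j=e^{\delta\zeta_j}/E_0(e^{\delta\zeta_j})$. Their sum of squares is a scaled noncentral chi-squared variable, and $\zeta_j$ has mean $\delta+O(\delta^2/\omega_j)$ and variance $1+O(\delta/\omega_j)$. By (A3), the law of $\zeta_j$ under $P_1$ is therefore within $CK^{-1/5}$ of

$$(1-\pi_j)N(0,1)+\pi_jN(\delta,1)$$

in Kolmogorov distance. Hence (A10) also holds under $P_1$.

By (A2), $\pi_j^2E_0(\Lambda_j^2)\le2e^{2\delta^2-2\delta z}\le2$. The likelihood ratio of all the data thus has second moment at most $3^J\le K^2$ under $P_0$. The Cauchy–Schwarz inequality gives $P_1(\mathcal F^c)\le K^{-1}$. Consequently (A11) holds for $k=\hat p$ with $P_1$-probability tending to one.

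We next compute the change in the target, which is $\sum_{i\le\hat p}(\tilde\mu_i-\mu_i)$. Given the indicators, a perturbed block $B_j$ contributes a mean of $\delta r_jd_j^{1/2}/(1-2\nu_j)$. The blocks before $\hat\jmath$ and the at most $(\log K)^3$ coordinates after $n_{\hat\jmath}$ contribute means totalling $o(d_{\hat\jmath}^{1/2})$. The centred terms are independent normal variables with variances at most $3\delta K^{-1/4}$, so their partial sums up to $k$ are $o_P(k^{1/2})$ uniformly in $k$. Therefore

$$\{\psi_{\hat p}(\tilde\mu)-\psi_{\hat p}(\mu)\}/v_{\hat p}=\iota_{\hat\jmath}\,r\delta+o_P(s). \tag{A12}$$

Guess that $\iota_{\hat\jmath}=1$ precisely when the midpoint of $\mathcal I$ exceeds $\psi_{\hat p}(\mu)+r\delta v_{\hat p}/2$, and guess arbitrarily if $\mathcal I$ is empty or unbounded. Since $r\delta/(\rho s)$ tends to a limit above $\beta$, (A12) shows that the guess errs with probability at most

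$$\alpha+P_1(|\mathcal I|\ge\beta\rho s\,v_{\hat p})+o(1).$$

On the other hand, the posterior odds for $\iota_j=1$ equal $e^{\delta(\zeta_j-z)}$, which exceeds one at $j=\hat\jmath$. No guess can therefore err with smaller probability than the constant guess 1. That guess errs with probability tending to $(1-\beta')/(2-\beta')$, because, uniformly in $j$,

$$P_1(\iota_j=0\mid\hat\jmath=j)=P_1(\iota_j=0\mid\zeta_j>z)\sim\frac{\bar\Phi(z)}{\bar\Phi(z)+\pi_j\bar\Phi(z-\delta)}\to\frac{1-\beta'}{2-\beta'}.$$

A prior average is at most the supremum over means. Letting $\beta'\downarrow\beta$ proves the theorem. ∎

### Remaining proofs

*Proof of Corollary 1.* The limit follows from Theorem 1 with $D=0$. By Markov's inequality, the orders with conditional non-coverage above $\alpha$ have total selection probability at most $\alpha^{-1}P\{|T_{\hat p}|>(\rho+\varepsilon)s\}$. ∎

*Proof of Corollary 2.* Under $\mu=0$, the event $\hat p=k$ is invariant under sign changes of the $Z_i$. It restricts $Z_1,\ldots,Z_k$ only through $A_k=\{S_k>S_j\text{ for all }j<k\}$, and $P(A_k)\ge P(Z_1^2>2)^k$. Jensen's inequality gives

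$$E\Big(\sum_{i=1}^kZ_i^2\,\Big|\,A_k\Big)\le4\log\{2^{k/2}/P(A_k)\}\le9k .$$

Hence $E(T_k^2\mid\hat p=k)\le9$. Apply Chebyshev's inequality and then Theorem 1(ii). ∎

*Proof of Theorem 3.* Dilworth's (1950) theorem states that a finite partially ordered set of width $q$ is a union of $q$ chains. A member of $\mathcal A_D$ is also within $D$ of the best model in its own chain. It therefore suffices to prove (4) for one chain, which has the form (2).

If $D>K$ or $t>K$, the union bound $(K+1)e^{-t^2/2}$ is sufficient. If $t<8$, the result holds by enlarging $C$. Otherwise, make the two reductions and require $|Z_0|\le t/2$. This costs at most $2e^{-t^2/8}$ in probability.

Partition $\{1\le k\le K:v_k>0\}$ into consecutive non-empty cells $(j_{b-1},j_b]$ according to the integer part of $\log_2v_k$. Put

$$\xi_b=\max_{j_{b-1}<k\le j_b}|G_k-G_{j_{b-1}}|/v_{j_b},$$

so that $P(\xi_b>u)\le2e^{-u^2/2}$. For $k$ in cell $b$,

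$$|T_k|\le\sum_{0\le i<b}2^{1-i}\xi_{b-i}.$$

Thus $|T_k|\le4u+4$ unless $\xi_{b-i}>u+i$ for some $i$.

For fixed $i$, the intervals $[j_{b-i-1},j_b]$ split into $i+1$ non-overlapping families. By Lemma 3, for $u\ge0$,

$$P\Big(\max_{k\in\mathcal A_D}|T_k|>4u+4\Big)\le C(1+D)^2\log K\sum_{i\ge0}(i+1)e^{-(u+i)^2/4}\le C(1+D)^2(\log K)e^{-u^2/4}.$$

Taking $4u+4=t/2$ proves (4), and with it the upper bound on the critical value.

For the lower bound, take $q$ orthonormal columns as single-column models, with $m=0$ and $x=(1,\ldots,1)^\top$. The selected statistic has absolute value $\max_{j\le q}|Z_j|$, whose $1-\alpha$ quantile is at least $c_\alpha(1+\log q)^{1/2}$. For large $K$, Theorem 1(ii), applied with $K-1$ added columns, gives the further bound $c\ell^{1/2}$. The larger of the two bounds has the stated order. ∎

*Proof of Proposition 1.* Comparison with $M_K$ shows that $\mathrm{Dev}_{\tilde p}\le\lambda K$ and $\mathrm{Dev}^0_{\hat p}\le\lambda K$. If $\Delta$ denotes the maximum in (5), then

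$$\mathrm{Dev}^0_{\tilde p}+\lambda\tilde p\le\mathrm{Dev}_{\tilde p}+\lambda\tilde p+\Delta\le\mathrm{Dev}_{\hat p}+\lambda\hat p+\Delta\le\mathrm{Dev}^0_{\hat p}+\lambda\hat p+2\Delta .$$

Thus $\tilde p\in\mathcal A_D$ for $D=\ell$, with probability tending to one. Apply Theorem 1(i). ∎

*Proof of Corollary 3.* Take any sequence of designs, vectors $x$ and parameters. The variable $R=\mathrm{RSS}_K/\sigma^2$ is chi-squared with $n-|M_K|$ degrees of freedom, so $R/n=1+O_P(n^{-1/2})$. Also $\mathrm{Dev}_k=n\log(1+\mathrm{Dev}^0_k/R)$.

For all $k$ entering (5), $\mathrm{Dev}_k^0\le\max\{2K,R(e^{2K/n}-1)\}=O_P(K)$. Uniformly over these $k$,

$$|\mathrm{Dev}_k-\mathrm{Dev}_k^0|=O_P(Kn^{-1/2}+K^2/n)=O_P(1).$$

The variance estimator in the selected model, divided by $\sigma^2$, is $(R+\mathrm{Dev}^0_{\tilde p})/(n-|M_{\tilde p}|)=1+o_P(1)$. Hence (5) holds, and Proposition 1 gives the upper bound. Its proof shows that $\tilde p\in\mathcal A_\ell$ with probability tending to one, so Theorem 1(ii) gives the lower bound. ∎
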